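Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# A SHORT PROOF OF VAINBERG'S THEOREM ON THE METHOD OF STEEPEST DESCENT

**Abstract.** We give a short proof of Vainberg's convergence theorem for potential operators in a real Banach space whose Gateaux derivative is uniformly positive and bounded above on balls. Existence of the solution and convergence of the iterates come together from one observation: the sublevel sets through the iterates are nested and shrink to a point.

**1.** Steepest descent for linear equations in Hilbert space goes back to L. V. Kantorovich [1]. M. M. Vainberg [2] (see also [3]) carried it over to nonlinear equations in Banach spaces. The proof outlined in [2] for the main result, Theorem 1, takes the existence of a solution and a growth inequality from the monograph [4], and obtains uniqueness from a separate lemma. The simplest later approach known to us is that of B. T. Polyak [5], which rests on geometric decay of the potential (see [6–8]).

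This note proves Vainberg's Theorem 1, with its whole range of steps and its error estimate, from Taylor's formula in one variable and Cantor's principle of nested closed sets. The whole proof is in item 2. Items 3 and 4 contain supplements, and item 5 compares the proof with earlier ones. The theorems of [2] on nonpotential operators are not considered.

**2.** Let $E\ne\{0\}$ be a real Banach space, and write $(y,x)$ for the pairing of $y\in E^*$ with $x\in E$. Let $F:E\to E^*$ have a potential $f$, so that $\frac{d}{dt}f(x+th)=(F(x+th),h)$. We consider the process

$$x_{n+1}=x_n-\varepsilon_nAF(x_n),\tag{1}$$

in which the bounded linear operator $A:E^*\to E$ satisfies

$$(y,Ay)\geqslant\|y\|^2\qquad(y\in E^*).\tag{2}$$

In particular, $a=\|A\|\geqslant1$. The equation to be solved is

$$F(x)=0.\tag{3}$$

**Theorem 1** (Vainberg). *Suppose that the potential operator $F$ is Gateaux differentiable and that, for all $x,h\in E$,*

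$$\|h\|\gamma(\|h\|)\leqslant(F'(x)h,h)\leqslant M(\|x\|)\|h\|^2.\tag{4}$$

*Here $\gamma$ is increasing, $\gamma(0)=0$, $\gamma(t)\to\infty$ as $t\to\infty$, and $M$ is nondecreasing. Take any $x_1\in E$ and any steps with*

$$\frac1{2a^2M_n}\leqslant\varepsilon_n\leqslant\frac1{a^2M_n},\qquad M_n=\max\{1,M(R_n)\},\quad R_n=\|x_n\|+a\|F(x_n)\|.\tag{5}$$

*Then (3) has exactly one solution $x_0$, the process (1) converges to it, and*

$$\gamma(\|x_n-x_0\|)\leqslant\|F(x_n)\|.\tag{6}$$

The monotonicity of $M$ is tacit in [2]. Without it the statement is false (see item 6).

**Proof.** Apply Taylor's formula with Lagrange's remainder to the twice differentiable function $t\mapsto f(x+th)$. By (4),

$$\tfrac12\|h\|\gamma(\|h\|)\leqslant f(x+h)-f(x)-(F(x),h)\leqslant\tfrac12M(\|x\|+\|h\|)\|h\|^2.\tag{7}$$

Hence $f$ is continuous and (take $x=0$) bounded on bounded sets. The operator $F$ is bounded on bounded sets too, since $\|F(x)\|\leqslant\sup_{\|h\|\leqslant1}f(x+h)-f(x)$.

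Put $g_n=\|F(x_n)\|$ and consider the closed sets

$$S_n=\{z\in E:\ f(z)\leqslant f(x_n)\}.$$

The left half of (7), with $x=x_n$ and $h=z-x_n$, gives

$$\gamma(\|z-x_n\|)\leqslant2g_n\qquad\text{for all }z\in S_n.\tag{8}$$

In the right half take $x=x_n$ and $h=-\varepsilon_nAF(x_n)$. As $\varepsilon_n\leqslant1$, we have $\|x_n\|+\|h\|\leqslant R_n$, so (2) and (5) give

$$f(x_n)-f(x_{n+1})\geqslant\varepsilon_n\left(1-\tfrac12a^2M_n\varepsilon_n\right)g_n^2\geqslant\frac{g_n^2}{4a^2M_n}.\tag{9}$$

Thus $S_1\supset S_2\supset\cdots$, and $S_1$ is bounded by (8). Consequently the sequences $x_n$, $f(x_n)$, $g_n$ and $M_n$ are bounded. The monotone sequence $f(x_n)$ therefore converges, so $g_n\to0$ by (9), and $\operatorname{diam}S_n\to0$ by (8).

Since $E$ is complete, the sets $S_n$ have exactly one common point $x_0$, and $x_n\to x_0$. Any $z$ with $f(z)\leqslant f(x_0)$ lies in every $S_n$ and so equals $x_0$. Hence $x_0$ minimizes $f$, and $F(x_0)=0$.

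Finally, let $z\in E$. Adding the left halves of (7) for $(x,h)=(x_0,z-x_0)$ and $(x,h)=(z,x_0-z)$, we get

$$\|z-x_0\|\gamma(\|z-x_0\|)\leqslant(F(z),z-x_0)\leqslant\|F(z)\|\,\|z-x_0\|.$$

This gives both uniqueness and (6). ∎

**3.** The same proof covers a variant stated in item 3 of [2], where the lower bound may degenerate at infinity.

**Theorem 2.** *In the hypotheses of Theorem 1, replace the left inequality in (4) by $(F'(x)h,h)\geqslant\mu(\|x\|)\|h\|^2$, where $\mu$ is positive and nonincreasing on $[0,\infty)$ and $\int_0^\infty\mu(t)\,dt=\infty$. Then (3) has exactly one solution, and the process (1) converges to it.*

**Proof.** Now (7) holds with zero on the left. This suffices for (9) and for the continuity and boundedness statements that follow (7). For a unit vector $e$ and $t\geqslant0$, the mean value theorem on successive unit intervals gives

$$\frac d{dt}f(te)\geqslant-\|F(0)\|+\sum_{1\leqslant k\leqslant t}\mu(k).$$

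The right side tends to infinity and does not depend on $e$. Hence $f(x)\to\infty$ as $\|x\|\to\infty$, and $S_1$ is bounded.

When $x$ and $x+h$ lie in the ball of radius $r$ about zero, (7) holds with $\gamma(t)=\mu(r)t$. The rest of the proof of Theorem 1 applies in any such ball containing $S_1$ and, in its last paragraph, the point $z$. ∎

**4.** Theorem 1 asserts no rate of convergence, and its proof uses none. A rate can be added afterwards by Polyak's argument [5].

**Theorem 3.** *Under the hypotheses of Theorem 1, put $m=\sup_{t>0}\gamma(t)/t$ and $K=\sup_nM_n$. Then $0<m\leqslant K<\infty$ and*

$$\|x_n-x_0\|\leqslant\frac{\|F(x_1)\|}{m}\,q^{n-1},\qquad q=\left(1-\frac m{2a^2K}\right)^{1/2}.$$

**Proof.** Replacing $h$ in (4) by its multiples gives $(F'(x)h,h)\geqslant m\|h\|^2$, and so $0<m\leqslant M(0)\leqslant K$. We saw in item 2 that $K<\infty$. Put $d_n=f(x_n)-f(x_0)$ and $r_n=\|x_n-x_0\|$. The left half of (7), with $mt$ in place of $\gamma(t)$, yields

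$$\tfrac12mr_n^2\leqslant d_n\leqslant g_nr_n-\tfrac12mr_n^2\leqslant\frac{g_n^2}{2m}.$$

By (9), $d_{n+1}\leqslant q^2d_n$. Hence $r_n^2\leqslant2d_n/m\leqslant q^{2n-2}g_1^2/m^2$. ∎

**5.** The ingredients of item 2 are classical. Inequality (9), and the passage from boundedness of $M_n$ to $g_n\to0$, belong to Vainberg's outline [2]. For linear $\gamma$ and with $z$ a minimizer, (8) is a textbook estimate ([9], §9.1.2; compare the enclosing balls in [10], §3.6.1). Obtaining a minimizer from shrinking sublevel sets is the idea of the well-posedness criterion of M. Furi and A. Vignoli [11].

The simplification consists in applying (8) to the whole sublevel set, before any minimizer is known. For $n=1$ it bounds the iterates, and as $n\to\infty$ it gives both existence and convergence. We have not found this arrangement in the literature. It compares with the other approaches as follows.

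a) Vainberg's outline uses Theorem 9.4 of [4] for existence, inequality (9.3) of [4] for boundedness, and a lemma for uniqueness. None of these is needed here, nor is any weak compactness.

b) The short proofs of Polyak's type in [6, 7] start with a minimizer, whose existence is assumed or quoted. A self-contained proof of Theorem 1 along those lines needs (7), (9) and a bound on $M_n$, as ours does. It must then replace $\gamma$ by a linear function, prove $\|F\|^2\geqslant2m(f-\inf f)$, solve the resulting recursion, sum the step lengths, and identify the limit. Inequality (8) and the nested sets replace these five steps.

c) The usual device for monotone operators derives the Cauchy property from $\gamma(\|x_n-x_k\|)\leqslant\|F(x_n)-F(x_k)\|$. It still needs a separate growth estimate to bound the iterates. It also needs an argument for passing to the limit in $F$, whose continuity is not a hypothesis. Our proof uses only the continuity of $f$, which is visible in (7).

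d) Proofs which show that each step reduces $\|x_n-x_0\|$ cannot give the full theorem. In the Euclidean plane take $F(u,v)=(u,7v)$, $A(u,v)=(u+v,v-u)$ and $x_1=(3,-1)$. Then (2) and (4) hold and $x_0=0$. The scalar product of $AF(x_1)$ with $x_1$ is $-2$, so every positive step moves away from the solution.

**6.** We close with four remarks on the hypotheses.

1) Once (7) is known, the proof uses neither $F'$ nor the linearity of $A$. Of $A$ it requires only (2) and $\|Ay\|\leqslant a\|y\|$. For instance, it applies to $f(x)=x^4/4$ on the line, which satisfies (7) with $\gamma(t)=t^3/6$ and $M(r)=3r^2$. For this function the gradient inequality in 5b) fails for every $m>0$.

2) In item 2, "increasing" was used in the strict sense. If $\gamma$ is only nondecreasing, the scaling in item 4 shows that (4) holds with the strictly increasing function $mt\geqslant\gamma(t)$. Theorem 1, including (6), therefore holds on this reading as well.

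3) The monotonicity of $M$ cannot simply be dropped. On the line take $A=1$, $F(x)=x+\sin(\pi x/2)$ for $|x|\leqslant1$, and $F(x)=x+\operatorname{sgn}x$ for $|x|>1$. Then (4) holds with $\gamma(t)=t$ and $M(r)=F'(r)$. At $x_n=\pm1$ we have $R_n=3$ and $M_n=1$, and the admissible step $\varepsilon_n=1$ gives $x_{n+1}=-x_n$.

4) Item 3 of [2] also mentions lower bounds $\|h\|\gamma(\|x\|,\|h\|)\geqslant0$ subject only to a growth condition at infinity. We do not assert that variant, because uniqueness then needs an additional positivity assumption. Indeed, $F(x)=\operatorname{sgn}x\cdot\max\{|x|-1,0\}^2$ satisfies its conditions with $\gamma(\tau,t)=2t\max\{\tau-1,0\}$, yet vanishes on $[-1,1]$.

## CITED LITERATURE

1. L. V. Kantorovich, Uspekhi Mat. Nauk, **3**, No. 6 (28), 89 (1948).
2. M. M. Vainberg, Dokl. Akad. Nauk SSSR, **130**, No. 1, 9 (1960).
3. M. M. Vainberg, Sibirsk. Mat. Zh., **2**, No. 2, 201 (1961).
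4. M. M. Vainberg, *Variational Methods for the Study of Nonlinear Operators*, 1956.
5. B. T. Polyak, Zh. Vychisl. Mat. Mat. Fiz., **3**, No. 4, 643 (1963).
6. H. Karimi, J. Nutini, M. Schmidt, arXiv:1608.04636 (2016), Theorem 1.
7. W. Feng, A. J. Salgado, C. Wang, S. M. Wise, arXiv:1607.01475 (2016), §2.
8. D. R. Luke, T. Pinta, Q. Yan, arXiv:2607.20677 (2026), Theorem 1.2.
9. S. Boyd, L. Vandenberghe, *Convex Optimization*, Cambridge, 2004.
10. S. Bubeck, *Convex Optimization: Algorithms and Complexity*, arXiv:1405.4980.
11. M. Furi, A. Vignoli, J. Optim. Theory Appl., **5**, 225 (1970).
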